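# A randomized method of polynomial complexity for nondifferentiable equations that are contractive in an unknown strongly convex analytic norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ equations with nondifferentiable terms which are contractive, or more generally Lipschitz continuous and strongly accretive, in some norm. Let $\kappa$ be the condition number. Suppose that the squared norm is strongly convex and analytic off the origin, with a constant $K$ relative to the Euclidean norm. We give a randomized variable metric method which, with high probability, halves the error bound with a number of function values and real operations polynomial in $n$, $K$ and $\log\kappa$. The method never evaluates the norm. If the norm has only $r+1\ge4$ derivatives, the bound acquires a factor $\kappa^{O(1/r)}$.

*Key words and phrases:* Nonlinear equations, nondifferentiable terms, variable metric methods, contractions, accretive operators, complexity.

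## 1. Introduction

Chen (1990) analyzed a Broyden-like method for the equation

$$F(x)=f(x)+g(x)=0,\qquad x\in D\subset R^n, \tag{1.1}$$

where $g$ need not be differentiable. The global result of that paper rests on bounds of the form

$$\begin{aligned}\|x-y-B_0^{-1}(f(x)-f(y))\|&\le b\|x-y\|,\\ \|B_0^{-1}(g(x)-g(y))\|&\le e\|x-y\|.\end{aligned} \tag{1.2}$$

For linear $f$ and the Euclidean norm, it gives the convergence factor $(b+e)/(1-2b)$ when $3b+e<1$. The chord iteration has the factor $b+e$ in any norm. Both guarantees vanish as the nondifferentiable term approaches its largest permitted size. We ask whether (1.1) can be solved at a cost polynomial in $n$ and $\log(1/(1-b-e))$.

For the Euclidean norm, the ellipsoid method achieves this (Sikorski *et al.* (1993)). For the $l_\infty$ and $l_p$ norms, polynomial bounds on the number of function values are due to Chen, Li and Yannakakis (2024) and Haslebacher *et al.* (2025). The latter authors ask about general norms. Polynomial running time is now known for even $p$ (Daskalakis *et al.* (2026)), for every fixed finite $p$ (arXiv:2612.23939 and arXiv:2612.20066), and for $p=\infty$ (a result of OpenAI; see Fearnley (2026)). In each case the norm is given, and it is built from functions of single coordinates.

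We prove a polynomial bound for all strongly convex analytic norms. These form a dense set of norms, and the bound depends on the norm only through a regularity constant $K$. No separability or algebraic form is needed, and the norm may be unknown. To our knowledge, no polynomial bound was available for unknown norms of this class, even for the number of function values. The $l_p$ norms with $p\ne2$ do not belong to the class, so our theorem complements the results above.

The method follows the solution of a smoothed and regularized equation. Either this path yields a proximal point step (Rockafellar (1976)), or it reveals a large averaged Jacobian, which is used to update the metric. The update is in the spirit of Shor's space dilation (Shor (1970)). Smoothing adapted to an ellipsoid was used by Lee and Valiant (2016).

In Section 2 we construct the metrics and the smoothing, define the method and prove the complexity theorem. Section 3 gives examples.

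## 2. Convergence analysis

Let $n\ge2$. We write $|\cdot|$ for the Euclidean norm and the norms it induces on matrices and multilinear maps, $|\cdot|_F$ for the Frobenius norm, and $|s|_Q=\langle Qs,s\rangle^{1/2}$. For the unknown norm put $\psi=\|\cdot\|^2/2$ and $J=\nabla\psi$.

Let $K\ge1$ and $r\in\{3,4,\dots,\infty\}$. We call the norm *$(K,r)$-regular* if $J$ is of class $C^r$ off the origin and

$$\langle Js-Jt,s-t\rangle\ge|s-t|^2,\qquad |D^jJ(s)|\le j!\,K^j|s|^{1-j}\quad(s\ne0,\ 1\le j\le r). \tag{2.1}$$

The case $r=\infty$ is the analytic case. For any such norm, $J$ is bijective and $K$-Lipschitz, $J(ts)=tJs$ for real $t$, and $|s|\le\|s\|\le\sqrt K|s|$.

We assume that $F(x^*)=0$ and that, for $x,y\in D$,

$$\langle J(x-y),F(x)-F(y)\rangle\ge\gamma|x-y|^2,\qquad |F(x)-F(y)|\le\Lambda|x-y|, \tag{2.2}$$

where $\Lambda\ge\gamma>0$. Put

$$\kappa=\Lambda/\gamma,\qquad \Pi=\lceil C_0(nK+\log_2\kappa+\kappa^{1/r})\rceil ,$$

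with $C_0$ a large absolute constant. Replacing $r$ by $\min(r,\Pi)$, we may assume that $r\le\Pi$ and $\kappa^{1/r}\le\Pi$. Until Theorem 2.1 we take $\gamma=1$ and $\Lambda=\kappa$.

The letter $c$ denotes absolute constants, which may vary from line to line. We write $X\lesssim Y$ for $X\le\Pi^cY$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. The same notation is used for quadratic forms. The exponents $c$ do not depend on $C_0$. Hence the finitely many inequalities $\kappa^2\Pi^c\le2^\Pi$ used below hold when $C_0$ is large.

Our first lemma associates two Euclidean metrics with an accretive matrix, such that $J$ nearly preserves length from one to the other. It is a discrete non-Euclidean analogue of Kato's (1961) comparison of the fractional powers of an accretive operator and its adjoint.

**LEMMA 2.1.** *Let $V$ be a matrix with singular values in $[2^{-\Pi},2^\Pi]$ and with $\langle Js,Vs\rangle\ge0$ for all $s$. Put $V_t=V(I+tV)^{-1}$ and*

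$$B_V=\sum_tV_t,\qquad Q_V=\sum_t tV_t^TV_t,\qquad P_V=\sum_t tV_tV_t^T,$$

*where $t$ runs through $2^{-\Pi},2^{-\Pi+1},\dots,2^\Pi$. Then*

$$Q_V\approx(V^TV)^{1/2},\qquad P_V\approx(VV^T)^{1/2},\qquad \langle\pi,Vs\rangle\lesssim|\pi|_{P_V}|s|_{Q_V}. \tag{2.3}$$

*Moreover, there is an absolute constant $c_0$ such that $(B,Q,P)=(B_V,Q_V,P_V)$ satisfies, for all $s$ and $\pi$,*

$$|s|_Q^2+|Js|_P^2\le\Pi^{c_0}\langle Js,Bs\rangle,\qquad \langle\pi,Bs\rangle\le\Pi^{c_0}|\pi|_P|s|_Q. \tag{2.4}$$

PROOF. If $s=v+tVv$, then $|v|^2\le\langle Jv,s\rangle\le K|v||s|$. So $R_t=(I+tV)^{-1}$ exists, $|R_t|\le K$, and $tV_t=I-R_t$. With $v=R_ts$,

$$\langle Js,s-v\rangle=\langle Js-Jv,s-v\rangle+t\langle Jv,Vv\rangle\ge|s-v|^2 .$$

That is, $\langle Js,V_ts\rangle\ge t|V_ts|^2$.

Next define $w$ by $Jw=R_t^TJs$. Then $Js-Jw=tV^TJw=tV_t^TJs$, and $\langle Js-Jw,w\rangle\ge0$. Therefore

$$\langle Js-Jw,s\rangle\ge|s-w|^2\ge K^{-2}|Js-Jw|^2 .$$

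That is, $\langle Js,V_ts\rangle\ge K^{-2}t|V_t^TJs|^2$. Summing both bounds over $t$ gives the first inequality in (2.4).

Let $S=(V^TV)^{1/2}$ and $E_t=\min(1,tS)$, defined spectrally. For $v=R_ts$,

$$|E_ts|\le|s-v|+t|Vv|=2|tV_ts|.$$

Conversely, split $s=s'+s''$ along the spectral subspaces where $tS>1$ and $tS\le1$. Then

$$|tV_ts|\le|(I-R_t)s'|+|R_t\,tVs''|\lesssim|E_ts|.$$

For each singular value $\lambda$, the sum $\sum_t\min(1,t\lambda)^2/t$ lies between $\lambda/2$ and $4\lambda$. Hence $Q_V\approx S$. This argument used only the bound on $R_t$, so it also applies to $V^T$ and $P_V$. The last inequality in (2.3) follows from the singular value decomposition.

Finally, $R_t$ commutes with every $V_{t'}$, so $|R_ts|_{Q_V}\le K|s|_{Q_V}$. Applying (2.3) to $V_ts=VR_ts$ and summing over the $2\Pi+1$ values of $t$ gives the second inequality in (2.4). □

Fix $c_0$ so large that $(I,I,I)$ also satisfies (2.4), and call a triple satisfying (2.4) *admissible*. By the Cauchy–Schwarz inequality, positive linear combinations of admissible triples are admissible with the same $c_0$. This will prevent constants from accumulating. For an admissible triple, $|Js|_P\approx|s|_Q$.

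In the next two lemmas, $(B,Q,P)$ is admissible and $I\le Q,P\le2\kappa I$. Factor $Q=U^TU$ and $P=L^TL$, ordering the rows of $U$ so that the first column of $U^{-1}$ is the longest. Introduce the scaled quantities

$$p(y)=LJ(U^{-1}y),\qquad G(y)=L^{-T}F(U^{-1}y),\qquad \tilde B=L^{-T}BU^{-1}.$$

Then $G$ is $\kappa$-Lipschitz, and

$$|p(y)|\approx|y|,\qquad|\tilde B|\lesssim1,\qquad\langle p(y),\tilde By\rangle\gtrsim|y|^2, \tag{2.5}$$

$$\langle p(y-y'),G(y)-G(y')\rangle\ge|U^{-1}(y-y')|^2 . \tag{2.6}$$

**LEMMA 2.2.** *Let $\xi\ne0$, $0<\beta\le1$ and $|U^{-1}\xi|\ge\beta|U^{-1}||\xi|$. Then $H=Dp(\xi)$ satisfies $|H|+|H^{-1}|\lesssim\beta^{-1}$, and*

$$|p(\xi+d)-p(\xi)-Hd|\lesssim\beta^{-2}|d|^2/|\xi|\qquad\text{for }|d|\le\beta|\xi|/2 .$$

PROOF. Markov's inequality states that a polynomial $T$ of degree at most $r$ satisfies $\max|T'|\le r^2\max|T|$ on $[-1,1]$. Suppose that $|\chi|\lesssim1$ and $|\chi^{(r)}|/r!\le t_0^{-r}$ on $[-t_0,t_0]$. The Taylor polynomial of degree $r-1$ differs from $\chi$ by at most 1 there. Markov's inequality then gives

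$$|\chi'(0)|\lesssim t_0^{-1},\qquad|\chi''(0)|\lesssim t_0^{-2}. \tag{2.7}$$

By homogeneity let $|\xi|=1$, and put $s=U^{-1}\xi$. Then $|s|\le1$ and $|U^{-1}|\le|s|/\beta$. For unit vectors $d,w$ let $\chi(t)=\langle p(\xi+td),w\rangle$. On $|t|\le\beta/2$ we have $|\chi|\lesssim1$ by (2.5), and (2.1) gives

$$|\chi^{(r)}|/r!\le\sqrt{2\kappa}\,(2K/\beta)^r\le(\Pi^c/\beta)^r .$$

So (2.7) applies with $t_0=\beta\Pi^{-c}$. This bounds $H$ and the second directional derivatives at $\xi$. Every point within $\beta/2$ of $\xi$ satisfies the hypothesis with $\beta/3$, and the remainder estimate follows.

For $H^{-1}$ we need derivatives of $J^{-1}$. Let $T$ be the Taylor polynomial of $J$ of degree $r$ at a point $s'\ne0$. By (2.1), $|T(s'+w)-Js'|\le|s'|$ for complex $w$ with $|w|\le|s'|/(4K)$. Cauchy's estimates give $|DT-DJ(s')|\le1/2$ on a complex ball about $s'$ of radius $|s'|/(cK^2)$. Also $|DJ(s')^{-1}|\le1$.

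By the contraction principle, $T$ has a holomorphic inverse on the ball about $Js'$ of half that radius, with values in the first ball. This inverse has the same $r$-jet at $Js'$ as $J^{-1}$. Cauchy's estimates now give

$$|D^rJ^{-1}(Js')[w,\dots,w]|/r!\le|s'|\,(cK^2|w|/|s'|)^r .$$

Since $|Jt|_P\approx|t|_Q$ and $|Jt|\approx|t|$ for all $t$, we have $|L^{-1}|\lesssim|U^{-1}|\le|s|/\beta$. Therefore (2.7), with $t_0=\beta\Pi^{-c}$, also applies to

$$\chi(t)=\langle p^{-1}(p(\xi)+tw),d\rangle=\langle UJ^{-1}(Js+tL^{-1}w),d\rangle$$

for unit $w,d$. This bounds $H^{-1}$. □

We next define the smoothing. An ordinary average of $G$ may be dominated by a set of very small measure, and then it cannot be estimated by sampling. We avoid this by averaging along the rays to the vertices of a thin polytope.

Put $\tau=1/(2\Pi)$. Let $0<\rho\le\tau/(6n)$, $\sigma=\rho^2$ and $0<h\le\sigma/2$, with $\tau/h$ an integer. Let $N$ be the convex hull of the points $\pm e_1\pm\rho e_j$, $2\le j\le n$, where the $e_j$ are the unit coordinate vectors. For $\delta>0$, the *nodes* and their weights are

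$$z=\delta tv,\qquad w_z=2^{-\lfloor t/\tau\rfloor},$$

indexed by $t\in\{0,h,2h,\dots,1\}$ and the vertices $v$ of $N$. The number of nodes is at most $(2/\tau)\sum w_z$. With $\varphi(t)=\frac{15}{16}(1-t^2)^2$, define

$$G_\sigma(y)=\int_{[-1,1]^n}G(y+\delta\sigma u)\prod_i\varphi(u_i)\,du,$$

$$\bar G(y)=\frac{\sum_zw_zG_\sigma(y+z)}{\sum_zw_z},\qquad m(y)=\max_zw_z|G_\sigma(y+z)| .$$

By (2.6), every Jacobian matrix $W$ of $G_\sigma$ or $\bar G$ satisfies $\langle p(d),Wd\rangle\ge0$ for all $d$.

The next lemma is a quantitative form of the local boundedness of monotone operators (Rockafellar (1969)).

**LEMMA 2.3.** *There are $\rho,h\gtrsim1$, depending only on $\Pi$, with the following property. Let $G$ be defined within distance $2\delta$ of $y$. Then, for every node $z$,*

$$w_z|G(y+z+d)|\lesssim m(y)\qquad(|d|\le2\sqrt n\,\sigma\delta), \tag{2.8}$$

$$w_z|D^iG_\sigma(y+z+d)|\lesssim\delta^{-i}m(y)\qquad(|d|\le\sigma\delta,\ i=0,1,2). \tag{2.9}$$

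*Furthermore,*

$$m(y)\lesssim|\bar G(y)|+\delta\max_zw_z|DG_\sigma(y+z)| . \tag{2.10}$$

PROOF. Let $S(t)=\max\{|G(y+\delta d)|:d\in tN\}$ and $H=Dp(e_1)$. Lemma 2.2 applies with $\beta=n^{-1/2}$ at every nonzero multiple of $e_1$. At such a point $Dp=H$, and $p$ agrees with the linear map $H$.

Let $t=j\tau$ with $1\le j<2\Pi$. Let $T=t+\tau$, $d\in tN$ and $u\in[-1,1]^n$, and let $v$ be a vertex. The vector $Tv+\sigma u-d$ lies within $3\rho$ of a multiple of $e_1$ whose length is between $\tau$ and 2. Hence

$$|p(Tv+\sigma u-d)-H(Tv-d)|\lesssim\rho^2 . \tag{2.11}$$

The convex hull of the vectors $Tv-d$ contains $\tau N$, and so contains the ball of radius $\tau\rho/\sqrt n$. Since $|H^{-1}|\lesssim1$, some vertex $v$ satisfies

$$\langle H(Tv-d),G(y+\delta d)\rangle\gtrsim\rho\,|G(y+\delta d)| .$$

Apply (2.6) to the points $y+\delta(Tv+\sigma u)$ and $y+\delta d$, both of which lie in $y+\delta(t+2\tau)N$. Use (2.11) and integrate over $u$. This gives

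$$S(t)\lesssim\rho^{-1}\max_v|G_\sigma(y+\delta Tv)|+\rho\,S(t+2\tau),$$

with an exponent independent of $\rho$. Fix $\rho$ as a negative power of $\Pi$, so small that the full coefficient of the last term is at most $1/8$. Then $s_j=2^{-j}S(j\tau)$ satisfies

$$s_j\le\Pi^cm(y)+s_{j+2}/2\qquad(1\le j<2\Pi).$$

By (2.5) and (2.6), $S(\tau)\gtrsim\delta/\kappa$. Hence

$$S(1+\tau)\le S(\tau)+2\kappa\delta\le2^\Pi S(\tau).$$

It follows that $s_{2\Pi}$ and $s_{2\Pi+1}$ are at most $s_1/2$. Taking the maximum over $j$, we obtain $\max_js_j\lesssim m(y)$.

For $z=\delta tv$ and $d$ as in (2.8), we have $z+d\in\delta j\tau N$ with $j=\lceil t/\tau\rceil+1$, and $w_z\le4\cdot2^{-j}$. This proves (2.8). Differentiating the smoothing density, whose extension by zero has a Lipschitz gradient, gives (2.9). The exponents so far do not depend on $h$.

Put

$$\omega=\max_zw_z|DG_\sigma(y+z)|,\qquad E=\max_zw_z|G_\sigma(y+z)-G_\sigma(y)|.$$

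Apply Taylor's formula between consecutive nodes of a ray. The weights do not increase along the ray, so (2.9) gives $E\le2\delta\omega+\Pi^chm(y)$. Also

$$m(y)\le|G_\sigma(y)|+E\le|\bar G(y)|+(1+2/\tau)E .$$

Taking $h/\tau$ to be a small enough negative integer power of $\Pi$ gives (2.10). □

The value $G_\sigma(y+z)$ is the expectation of $G(y+z+\delta\sigma u)$, where the $u_i$ are independent with density $\varphi$. This is the density of the median of five uniform variables on $[-1,1]$. The $i$-th column of $DG_\sigma(y+z)$ is the expectation of

$$-2(\delta\sigma)^{-1}\varphi'(u_i)\,G(y+z+\delta\sigma u),$$

where $u_i$ is instead uniform. By (2.8) and Hoeffding's inequality, $\Pi^c\eta^{-2}\log(2/\alpha')$ values of $F$ give sample means $\hat G_z$ and $\hat W_z$ such that, with probability at least $1-\alpha'$,

$$w_z|\hat G_z-G_\sigma(y+z)|+\delta w_z|\hat W_z-DG_\sigma(y+z)|\le\eta\,m(y)\quad\text{for all }z. \tag{2.12}$$

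Let $\hat G$, $\hat D$ and $\hat m$ be the resulting estimates of $\bar G(y)$, $D\bar G(y)$ and $m(y)$.

We can now define the basic step $a\mapsto a^+$. Put

$$\theta=\frac1{10\sqrt K},\qquad M=\Pi^{c_1},\qquad\delta=M^{-2},\qquad\eta=M^{-8},$$

where $c_1$ is a large absolute constant. The exponents hidden in $\lesssim$ will not depend on $c_1$.

0. Set $B=Q=P=I$ and $A(\cdot)=\cdot-a$.
1. Factor $Q$ and $P$ as above. Let $x$ be the zero of the affine map $A$, and set $\mu=\kappa M^8$.
2. If $|x-a|\ge\theta$, return $a^+=a+\theta(x-a)/|x-a|$.
3. Compute the estimates at $y=Ux$ with fresh samples.
4. If $\hat m<M\mu$, replace $\mu$ by $(1-\eta)\mu$. Then replace $x$ by
$$x-U^{-1}(\hat D+\mu\tilde B)^{-1}(\hat G+\mu L^{-T}A(x)),$$
and go to Step 2.
5. Otherwise choose a node $z$ maximizing $w_z|\hat W_z|_F$, and put
$$\hat W=\hat W_z/|\hat W_z|_F,\qquad V=B+M^{1/2}L^T\hat WU .$$
Add $M^{-1/4}(B_V,Q_V,P_V)$ to $(B,Q,P)$, add $M^{-1/4}B_V(\cdot-x)$ to $A(\cdot)$, and go to Step 1.

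If an operation is undefined, or Step 2 is reached $M^{10}$ times, return $a^+=a$. In every case $|a^+-a|\le\theta$, and $F$ is evaluated only within Euclidean distance $2\theta$ of $a$. Neither $J$ nor $\|\cdot\|$ is used.

**LEMMA 2.4.** *Suppose that $D\supset\{x:\|x-x^*\|\le2\}$, $\|a-x^*\|\le1$ and $|a-x^*|\ge4\theta$. Then, with probability at least $1-M^{10}\alpha'$,*

$$\psi(a^+-x^*)\le\psi(a-x^*)-\theta^2/4 .$$

PROOF. We follow the run as long as (2.12) holds. The induction below verifies the hypotheses of Lemma 2.3 at each execution of Step 3. Each execution therefore has conditional failure probability at most $\alpha'$.

Let $V^{(i)}$ and $x^{(i)}$ be the matrix and the point in the $i$-th execution of Step 5. We claim that after $j$ updates the triple is admissible, $j\le n\log_2(2\kappa)$, and

$$\begin{gathered}I\le Q,P\le(1+j\kappa M^{-1/5})I,\qquad\det Q\ge2^j,\\ |x^*-x^{(i)}|_{Q_{V^{(i)}}}\le M^{1/40}\quad(i\le j).\end{gathered} \tag{2.13}$$

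This holds for $j=0$. Assume it for some $j$. Then $Q,P\le2\kappa I$. Also

$$A(x)=B(x-x^*)+(x^*-a)+\Delta,\qquad\Delta=M^{-1/4}\sum_{i\le j}B_{V^{(i)}}(x^*-x^{(i)}).$$

Since $P\ge M^{-1/4}P_{V^{(i)}}$, (2.4) and (2.13) give

$$|L^{-T}\Delta|\lesssim M^{-1/10}. \tag{2.14}$$

*(a) The Newton steps.* Suppose that the point found in Step 1 satisfies $|x-a|<\theta$. We show that at every visit to Step 2, up to the next update,

$$|x-a|\le2\theta,\qquad|\bar G(y)+\mu L^{-T}A(x)|\le M^{-6}\mu,\qquad m(y)\lesssim M\mu . \tag{2.15}$$

This holds initially, because $A(x)=0$ and $|G|\le2\kappa$ at all points concerned.

If Step 4 is performed, its test gives $m(y)\le2M\mu$. Hence $|L^{-T}A(x)|\lesssim M$, and after the change of $\mu$ the residual in (2.15) is still $\lesssim M^{-6}\mu$. By (2.12), the errors in $\hat G$ and $\hat D$ are $\lesssim M^{-7}\mu$ and $\lesssim M^{-5}\mu$, respectively. By (2.5) and the accretivity of $D\bar G$,

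$$|(D\bar G(y)+\mu\tilde B)^{-1}|\lesssim1/\mu .$$

So the step is defined, and the change $d$ in $y$ satisfies $|d|\lesssim M^{-6}$. In particular $|d|\le\sigma\delta$. By (2.9), the new residual is

$$\lesssim M^{-7}\mu+M^{-5}\mu|d|+M\mu\delta^{-2}|d|^2\lesssim M^{-7}\mu ,$$

and $m(y+d)\lesssim m(y)\lesssim M\mu$. Thus (2.15) persists.

*(b) Comparison with the solution.* Put $s=x-x^*$ and $\xi=Us$. Under (2.15) we have $|s|\ge2\theta$. Lemma 2.2 with $\beta=\theta/|\xi|$ gives

$$|p(\xi+d)-p(\xi)|\lesssim\delta|\xi|\qquad(|d|\le2\delta).$$

Apply (2.6) to $y+d$ and $Ux^*$. Then

$$\langle p(\xi),G(y+d)\rangle\ge\theta^2-\Pi^c\delta|\xi|\,|G(y+d)|\qquad(|d|\le2\delta). \tag{2.16}$$

Averaging, and using (2.8) and (2.15), we get

$$\langle Js,A(x)\rangle+\theta^2/\mu\le\Pi^c|\xi|/M .$$

On the other hand, (2.5) and (2.14) give

$$\langle Js,A(x)\rangle\ge\Pi^{-c}|\xi|^2-\Pi^c|\xi| .$$

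Consequently

$$|\xi|\lesssim1,\qquad\mu\gtrsim1,\qquad|L^{-T}A(x)|\lesssim1 . \tag{2.17}$$

Finally, $A(x)=(x-a)+(B-I)s+\Delta$, and $\langle Js,(B-I)s\rangle\ge0$ by Lemma 2.1. Hence

$$\langle Js,x-a\rangle\le\Pi^cM^{-1/10}\le\theta^2/4 . \tag{2.18}$$

The bounds $|\xi|\lesssim1$ and (2.18) also hold at the point found in Step 1, wherever it lies, since there $A(x)=0$.

*(c) The averaged Jacobian.* Suppose that Step 5 is performed, and write $m=m(y)$. Then $m\ge M\mu/2$, so $|\bar G(y)|\lesssim m/M$ by (2.15) and (2.17). By (2.10) and (2.12), the chosen node $z$ and $\nu=|\hat W_z|_F$ satisfy $w_z\nu\gtrsim m/\delta$. Put $W=DG_\sigma(y+z)/\nu$. Then $|\hat W-W|\lesssim\eta$.

For each node $z'$ let

$$q_{z'}(d)=w_{z'}\langle p(\xi),G_\sigma(y+z'+d)\rangle .$$

By (2.16) and (2.8), $q_{z'}(d)\ge-\Pi^c\delta m$ for $|d|\le\sigma\delta$. The bound on $\bar G(y)$ gives $\sum_{z'}q_{z'}(0)\le\Pi^cm/M$. Since the number of nodes is $\lesssim1$, it follows that $q_z(0)\le\Pi^cm/M$.

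Thus $q_z$ is nearly minimal at 0, and its gradient there must be small. Take $d$ of length $\delta M^{-1/2}$ opposite to $\nabla q_z(0)$. By (2.9),

$$-\Pi^c\delta m\le q_z(d)\le\Pi^cm/M-\delta M^{-1/2}|\nabla q_z(0)| .$$

As $\nabla q_z(0)=w_z\nu W^Tp(\xi)$, we obtain $|W^Tp(\xi)|\lesssim M^{-1/2}$. Therefore $\tilde V=\tilde B+M^{1/2}\hat W=L^{-T}VU^{-1}$ satisfies

$$|\tilde V^Tp(\xi)|\lesssim1,\qquad|\tilde V|\gtrsim M^{1/2},\qquad\langle p(d),\tilde Vd\rangle\gtrsim|d|^2\ \text{ for all }d. \tag{2.19}$$

The last inequality holds because $W$ is accretive, and the margin in (2.5) absorbs the error $M^{1/2}(\hat W-W)$.

*(d) The update.* The matrix $L^TDG_\sigma(y+z)U$ is a Jacobian of an average of translates of $F$, so its norm is at most $\kappa$. Also $\nu\gtrsim m/\delta\gtrsim M^3$ and $|L||U|\le2\kappa$. Hence $|V|\lesssim\kappa$. By (2.19),

$$\langle Jt,Vt\rangle\gtrsim|t|_Q^2\ge|t|^2\qquad\text{for all }t,$$

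so the singular values of $V$ are $\gtrsim1$. Lemma 2.1 applies. The new triple is admissible, and $Q_V,P_V\lesssim\kappa I$ gives the first part of (2.13) for $j+1$.

By (2.3) and admissibility,

$$|t|_Q^2\lesssim\langle Jt,Vt\rangle\lesssim|Jt|_{P_V}|t|_{Q_V}\lesssim|t|_{Q_V}^2 .$$

Thus $S=(V^TV)^{1/2}$ satisfies $S^{-1}\lesssim Q^{-1}$. Since $(VV^T)^{1/2}=VS^{-1}V^T$, (2.19) gives

$$|s|_{Q_V}\approx|Js|_{P_V}\approx|V^TJs|_{S^{-1}}\lesssim|V^TJs|_{Q^{-1}}=|\tilde V^Tp(\xi)|\lesssim1 .$$

This proves the last part of (2.13).

Let $\Gamma=\max_{t\ne0}|t|_{Q_V}^2/|t|_Q^2$. Both triples are admissible and $J$ is onto, so $P_V\lesssim\Gamma P$. By (2.3), $|\tilde V|\lesssim\Gamma$, and hence $\Gamma\gtrsim M^{1/2}$. It follows that

$$\det(Q+M^{-1/4}Q_V)\ge(1+M^{-1/4}\Gamma)\det Q\ge2\det Q .$$

Since $j+1\le\Pi^2$, the new $Q$ is still at most $2\kappa I$. Thus $j+1\le n\log_2(2\kappa)$, and the induction is complete.

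*(e) Termination.* There are at most $\Pi^2$ updates. Since $\mu\gtrsim1$, each execution of Step 1 is followed by at most $M^9$ visits to Step 2 before the next update. So the procedure returns from Step 2 with $|x-a|\ge\theta$. By (2.1) and (2.18),

$$\psi(a-x^*)\ge\psi(s)+\langle Js,a-x\rangle+\tfrac12|x-a|^2\ge\psi(s)+\tfrac14|x-a|^2 .$$

Convexity of $\psi$ on the segment from $a$ to $x$ gives the assertion. □

Below, an *operation* is a real arithmetic operation, a square root, a comparison, or the drawing of a uniform random number.

**THEOREM 2.1.** *Let $F$ satisfy (2.2) for some $(K,r)$-regular norm. Suppose that $F(x^*)=0$, $\|x_0-x^*\|\le R$ and $D\supset\{x:\|x-x^*\|\le2R\}$. Let $0<\alpha<1$. There is a randomized method, using only $n,K,r,\gamma,\Lambda,R,\alpha,x_0$ and values of $F$, whose iterates satisfy, with probability at least $1-\alpha$,*

$$\|x_k-x^*\|\le2^{-k}R\qquad\text{for all }k\ge0 .$$

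*The $k$-th iteration uses at most*

$$C\,(nK+\log\kappa+\kappa^{1/r})^{C}\,\log(2k/\alpha)$$

*function values and operations, where $C$ is an absolute constant. For $r=\infty$ the bound is polynomial in $n$, $K$ and $\log\kappa$.*

PROOF. Suppose that $\|x_{k-1}-x^*\|\le R_k=2^{1-k}R$. Replace $F$ by $x\mapsto F(R_kx)/(\gamma R_k)$. Starting from $a=x_{k-1}/R_k$, perform the basic step $\lceil200K\rceil$ times, with

$$\alpha'=\frac{\alpha}{2k^2\lceil200K\rceil M^{10}} .$$

Let $x_k$ be the result, scaled back.

Work in the scaled variables, and suppose that no failure occurs. A step with $|a-x^*|<4\theta$ gives

$$\|a^+-x^*\|\le5\theta\sqrt K=1/2 .$$

Every other step decreases $\psi(a-x^*)$ by at least $\theta^2/4=1/(400K)$, by Lemma 2.4. Hence $\|a-x^*\|\le1$ throughout, and once $\|a-x^*\|\le1/2$ this remains true. Initially $\psi\le1/2$, so it is true after $\lceil200K\rceil$ steps.

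The total failure probability is at most $\sum_k\alpha/(2k^2)<\alpha$. Each basic step makes at most $M^{10}$ passes, and each pass costs at most $\Pi^c\eta^{-2}\log(2/\alpha')$. This gives the stated bound. □

**COROLLARY 2.1.** *Let $D=R^n$, and let (1.2) hold in an unknown $(K,\infty)$-regular norm. Suppose that (1.1) has a solution $x^*$ with $\|x_0-x^*\|\le R$. Let $B_0$, $K$, $R$ and $b+e$ be given, and let $0<\varepsilon<R$. Each of the following can be computed with probability at least $1-\alpha$.*

(i) *If $b+e<1$: a point with $\|x-x^*\|\le\varepsilon$, at a cost polynomial in $n$, $K$, $\log(1/(1-b-e))$, $\log(R/\varepsilon)$ and $\log(1/\alpha)$.*

(ii) *If $b+e\le1$: a point with $\|B_0^{-1}F(x)\|\le\varepsilon$, at a cost polynomial in $n$, $K$, $\log(R/\varepsilon)$ and $\log(1/\alpha)$.*

PROOF. The map $T=I-B_0^{-1}F$ is $(b+e)$-Lipschitz in $\|\cdot\|$. We have $\langle Js,s\rangle=\|s\|^2$ and $\langle Js,t\rangle\le\|s\|\|t\|$. So in case (i), $B_0^{-1}F$ satisfies (2.2) with $\gamma=1-b-e$ and $\Lambda=2\sqrt K$.

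In case (ii) put $\gamma=\varepsilon/(4R)$. The map $B_0^{-1}F(x)+\gamma(x-x_0)$ satisfies (2.2) with this $\gamma$ and $\Lambda=2\sqrt K+1$. Its zero $x_\gamma$ is the fixed point of the contraction $(T+\gamma x_0)/(1+\gamma)$, which preserves the ball $\|x-x^*\|\le R$. Hence $\|x_\gamma-x_0\|\le2R$ and $\|B_0^{-1}F(x_\gamma)\|\le\varepsilon/2$. It suffices to compute $x_\gamma$ to within $\varepsilon/4$ by Theorem 2.1. □

*Remark 1.* The method evaluates only the sum $f+g$. The splitting need not be known, and neither term needs to be differentiable or semismooth. With $f=B_0=I$ and $g=-T$, part (ii) applies to every map $T$ of $R^n$ that has a fixed point and is nonexpansive in a $(K,\infty)$-regular norm.

*Remark 2.* The exponent $C$ is large and has not been optimized. The bound is for the real number model, and we make no claim about practical speed. For fixed small $r$, it does not improve on the chord iteration.

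## 3. Examples

*Example 1.* Suppose that $\psi$ is analytic off the origin and has a positive definite Hessian there. By compactness of the sphere and Cauchy's estimates, a multiple of the norm is $(K,\infty)$-regular for some $K$. In particular this holds for the norms

$$\Big(\varepsilon^{2q}|x|^{2q}+\sum_i\langle a_i,x\rangle^{2q}\Big)^{1/(2q)},\qquad\varepsilon>0,$$

which approximate every norm. The constant $K$ may grow as the approximation improves.

*Example 2.* Let $\|x\|=\sum_i|C_ix|$, where each $C_i$ has condition number at most $\omega$. Scale the norm so that the smallest singular values of the $C_i$ sum to 1. Let $|x|=1$, let $v$ be the gradient of the norm at $x$, and let $d_\perp$ be the component of $d$ orthogonal to $x$. Since $|v|\le\omega$ and $\langle v,x\rangle\ge1$,

$$D^2\psi(x)[d,d]\ge\langle v,d\rangle^2+|d_\perp|^2/\omega\ge|d|^2/(3\omega^3).$$

Moreover, $\psi$ extends holomorphically to the complex ball of radius $1/(4\omega)$ about $x$, where it is $O(\omega^2)$. So a multiple of the norm is $(K,\infty)$-regular with $K$ polynomial in $\omega$. This constant is independent of $n$ and of the number of terms. In general, such a norm is neither separable nor a root of a polynomial.

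*Example 3.* The hypothesis cannot be reduced to nonexpansiveness in a Euclidean norm. Let $\|\cdot\|$ be a regular norm that does not come from an inner product. Choose a sequence $s_i$ dense in its unit sphere, and points $a_i$ at mutual distances greater than 3. Put

$$T(x)=\sum_i\max(0,\,1-\|x-a_i\|)\,s_i .$$

This map is locally 1-Lipschitz in $\|\cdot\|$, and hence nonexpansive.

Suppose that $T$ is also nonexpansive in a norm $\|\cdot\|'$. Comparing $T(a_i)$ with $T(a_i+d)$ gives $\|s_i\|'\le\|d\|'$ whenever $\|d\|=1$. By density, $\|\cdot\|'$ is a multiple of $\|\cdot\|$. Thus $T$ is nonexpansive in only one norm up to scale, and the method of Section 2 does not need to find that norm.
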